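\documentclass[english]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\mymid}{\,|\,}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}

\title{A Short Proof of the Efficiency of Diffusion Guidance\\ for Arbitrary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guidance steers a diffusion model toward a chosen class.
Li and Jiao showed that, for every data distribution, it lowers the expected reciprocal of the classifier probability at an explicit rate.
Most of their proof goes into controlling this unbounded function, its derivatives and the scores at infinity.
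We give a proof that needs no such estimate for any guidance scale $w\ge0$.
The product rule shows that the reciprocal is a positive supermartingale along the guided process.
This already makes the paths that leave a unit ball negligible, and inside the ball everything is bounded.
We recover the theorem with its second-order remainder and with no assumption on the data.
A short supplement covers negative scales.
\end{abstract}

\section{Introduction}

A diffusion model generates data by running a noising process backward with the help of score functions \citep{song}.
To favor a class $c$, practitioners add to the drift a multiple of the gradient of the log classifier probability \citep{dhariwal,ho}.
The modified process no longer targets the class-conditional law, so one has to ask what it improves.
\citet[Theorem~1]{lijiao} gave an answer for arbitrary data: the reciprocal $\phi$ of the classifier probability decreases in expectation, at a rate proportional to $\phi$ times the squared difference of the two scores.

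\subsection{Motivation}

The rate is easy to find formally. The work lies in taking expectations, because smoothness alone does not let one read a short-time expectation off the generator.
For a scalar Brownian motion, for instance, $\E\exp(B_h^4)=\infty$ for every $h>0$.
Moreover, $\phi$ can grow quickly. If class $c$ is a point mass at the origin and a second, equally likely class is standard Gaussian, then in the notation of Section~\ref{sec:background},
\[
\phi_t(y)=1+(1-t)^{d/2}\exp\Big(\frac{t\|y\|^2}{2(1-t)}\Big),
\]
and the guidance term is unbounded too.
The treatments we know either estimate this growth or restrict the data. We show that neither is necessary.

\subsection{Our Contributions}

Our proof has two steps.
The product rule gives the drift of $\phi$ along the guided process, and this drift is nonpositive when $w\ge0$.
We then use the sign of the drift to justify taking expectations.
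A path that exits a unit ball contributes, on average, no more than the value of $\phi$ at its exit point.
That value is bounded, and an exit within time $h$ has probability $O(h^2)$.
The size of $\phi$ and of the scores outside the ball therefore never enters.

\paragraph{Comparison with prior works.}
The proof of \citet{lijiao} relies on
\begin{enumerate}
\item[(i)] time reversal of diffusions, to turn a Bayes identity into a martingale property;
\item[(ii)] bounds $\exp(C(1+\|y\|^2))$ on $\phi$ and its derivatives, up to order four in space and two in time;
\item[(iii)] linear growth of both scores, shown by truncation;
\item[(iv)] finiteness of $\E\exp(C\|Y_s\|^2)$ over short times, to control It\^o expansions on all of $\R^d$.
\end{enumerate}
For $w\ge0$ we use none of these.
Negative scales push samples away from the class, but the identity is still true for them.
There the same argument needs a bound on $\phi$ itself and on the scores, which takes a few lines (Appendix~\ref{app:negative}).

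\citet{jcl} extend the theorem to general rewards, through a perturbation lemma that assumes a moment condition on the reward.
Closest to our argument are \citet{azangulov} and \citet[Proposition~4.2]{xu}, who compute the It\^o differential of $\log\phi$ along the guided process.
The former also exploit the resulting supermartingale, to our knowledge for boundedly supported data.
The latter assume densities bounded above and below on a cube, and control the stochastic integral by a uniform bound on the guidance term.
The example above admits no such bound.

Thus the drift formula (Lemma~\ref{lem:drift}) is not new.
Its unguided case reflects the backward martingale property of likelihood ratios \citep{fontbona}.
Stopping on exit from a ball is a classical device of Dynkin, which \citet{kuhn} use for short-time expectations of unbounded functions, and supersolutions are a standard tool \citep{khasminskii}.
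Our contribution is the observation that $\phi$ can serve as its own supersolution in this localization, which removes the estimates from the general theorem.

\paragraph{Organization.}
Section~\ref{sec:background} fixes notation.
Section~\ref{sec:main} states the theorem and deduces it from two lemmas, which Section~\ref{sec:analysis} proves.
Section~\ref{sec:discussion} comments on the scope of the argument.
The appendices treat long time intervals and negative scales.

\section{Background}
\label{sec:background}

The data $X_0\in\R^d$ and its label have an arbitrary joint law, and $c$ is a label of probability $\kappa>0$.
No density, moment or support condition is imposed.
Norms are Euclidean, and ``smooth'' means $C^\infty$ on $(0,1)\times\R^d$.

\subsection{Diffusion models}

The forward process is $\dd X_t=-\frac{X_t}{2(1-t)}\dd t+\frac{\dd B_t}{\sqrt{1-t}}$, with noise independent of the data and the label.
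Since $\dd(X_t/\sqrt{1-t})=\dd B_t/(1-t)$, the density of $X_{1-t}$ given $X_0=x_0$ is
\[
k_t(y,x_0)=(2\pi(1-t))^{-d/2}\exp\Big(-\frac{\|y-\sqrt t\,x_0\|^2}{2(1-t)}\Big),\qquad 0<t<1.
\]
We abbreviate the unconditional and conditional densities as
\[
p_t(y):=p_{X_{1-t}}(y)=\E[k_t(y,X_0)],\qquad
q_t(y):=p_{X_{1-t}\mymid c}(y\mymid c)=\E[k_t(y,X_0)\mymid c].
\]
Each derivative of $k$ in $(t,y)$ is a polynomial in $x_0$ times a Gaussian in $x_0$.
It is therefore bounded in $x_0$, locally uniformly in $(t,y)$.
Hence $p$ and $q$ are positive and smooth, and may be differentiated under the expectation.

\subsection{Guidance}

By Bayes' rule, the reciprocal classifier probability $\phi$ and the guidance term $g$ satisfy
\begin{equation}\label{eq:phi}
\phi_t(y):=p_{c\mymid X_{1-t}}(c\mymid y)^{-1}=\frac{p_t(y)}{\kappa\,q_t(y)},\qquad
g_t:=\nabla\log q_t-\nabla\log p_t=-\frac{\nabla\phi_t}{\phi_t}.
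\end{equation}
The reverse process with guidance scale $w$ is
\begin{equation}\label{eq:sde}
\dd Y^w_t=b_t(Y^w_t)\frac{\dd t}{t}+\frac{\dd B_t}{\sqrt t},\qquad
b_t(y):=\frac y2+\nabla\log q_t(y)+w\,g_t(y).
\end{equation}
The coefficients are smooth, so the solution is unique and Markov.
Conditioning on $Y^w_t=y$ means starting \eqref{eq:sde} from $(t,y)$.
The theorem presupposes that the solution exists up to any time $T<1$; the appendices confirm that it always does.

\subsection{Two consequences of It\^o's formula}

Start \eqref{eq:sde} from $(t,y)$ and fix $T\in(t,1)$. For smooth $f$, put
\[
\cL^wf_s:=\partial_sf_s+\frac1s\,b_s\cdot\nabla f_s+\frac1{2s}\Delta f_s .
\]
It\^o's formula reads $\dd f_s(Y^w_s)=\cL^wf_s(Y^w_s)\,\dd s+s^{-1/2}\nabla f_s(Y^w_s)\cdot\dd B_s$. We use it in two standard ways.
\begin{enumerate}
\item[(D)] If $Y^w$ stays in a fixed ball up to a stopping time $\sigma\in[t,T]$, the stochastic integrand is bounded. This gives Dynkin's formula
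\[
\E f_\sigma(Y^w_\sigma)=f_t(y)+\E\int_t^\sigma\cL^wf_s(Y^w_s)\,\dd s .
\]
\item[(S)] If $F$ is smooth, with $F\ge0$ and $\cL^wF\le0$ on $[t,T]\times\R^d$, then $F_s(Y^w_s)$ is a nonnegative continuous local supermartingale on $[t,T]$. By Fatou's lemma it is a supermartingale.
\end{enumerate}

\section{Main results}
\label{sec:main}

Li and Jiao state their theorem with an infinitesimal step $\dd t$. We state it with the explicit remainder that appears in their proof.

\begin{theorem}[\citealp{lijiao}]\label{thm:main}
For every $w\in\R$, $0<t<1$ and $y\in\R^d$, as $h\downarrow0$,
\begin{align*}
&\phi_t(y)-\E\big[\phi_{t+h}(Y^w_{t+h})\mymid Y^w_t=y\big]\\
&\qquad=\frac wt\,p_{c\mymid X_{1-t}}(c\mymid y)^{-1}
\big\|\nabla\log p_{X_{1-t}\mymid c}(y\mymid c)-\nabla\log p_{X_{1-t}}(y)\big\|^2\,h+O(h^2).
\end{align*}
The implied constant may depend on $w$, $t$, $y$ and the data distribution.
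\end{theorem}

Positive guidance thus lowers the expected reciprocal wherever the two scores differ.
Appendix~\ref{app:total} gives the corresponding exact formula over a whole time interval.

The proof rests on two lemmas. The first identifies the rate.

\begin{lemma}\label{lem:drift}
For every $w\in\R$, we have $\cL^w\phi_t=-\dfrac wt\,\phi_t\|g_t\|^2$ on $(0,1)\times\R^d$.
\end{lemma}

The second says that the generator gives the short-time expectation of any nonnegative smooth function lying below a supersolution, however fast that function grows.

\begin{lemma}\label{lem:local}
Let $0<t<T<1$. Let $f,F$ be smooth, with $0\le f\le F$ and $\cL^wF\le0$ on $[t,T]\times\R^d$. Then for every $y$, as $h\downarrow0$,
\[
\E\big[f_{t+h}(Y^w_{t+h})\mymid Y^w_t=y\big]=f_t(y)+h\,\cL^wf_t(y)+O(h^2).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $w\ge0$, Lemma~\ref{lem:drift} gives $\cL^w\phi\le0$. So Lemma~\ref{lem:local} applies with $f=F=\phi$, and
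\[
\phi_t(y)-\E\big[\phi_{t+h}(Y^w_{t+h})\mymid Y^w_t=y\big]
=-h\,\cL^w\phi_t(y)+O(h^2)=\frac wt\,\phi_t(y)\|g_t(y)\|^2h+O(h^2).
\]
If $w<0$, the same line holds with $f=\phi$ and the function $F$ of Appendix~\ref{app:negative}.
\end{proof}

\section{Analysis}
\label{sec:analysis}

\subsection{Proof of Lemma~\ref{lem:drift}}

Let $\cA u:=2t\,\partial_tu+\Delta u+\nabla\cdot(yu)$ be the Fokker--Planck operator.
With $z=(y-\sqrt t\,x_0)/(1-t)$, the Gaussian kernel satisfies
\[
\frac{2t\,\partial_tk}{k}=\frac{td}{1-t}+y\cdot z-\|z\|^2,\qquad
\frac{\Delta k}{k}=\|z\|^2-\frac d{1-t},\qquad
\frac{\nabla\cdot(yk)}{k}=d-y\cdot z .
\]
These add up to zero, so $\cA p=\cA q=0$. For smooth $f$, the product rule now gives
\begin{equation}\label{eq:product}
\cA(fq)=f\,\cA q+q\,(2t\,\partial_tf+\Delta f+y\cdot\nabla f)+2\nabla q\cdot\nabla f=2t\,q\,\cL^0f .
\end{equation}
Since $\phi q=p/\kappa$, taking $f=\phi$ yields $\cL^0\phi=0$. Hence, by \eqref{eq:phi},
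\[
\cL^w\phi=\cL^0\phi+\frac wt\,g\cdot\nabla\phi=-\frac wt\,\phi\|g\|^2. \tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:local}}

Write $Y=Y^w$ and $\cL=\cL^w$, start from $Y_t=y$, and let $h\le T-t$. Define
\[
\tau:=\inf\{s\ge t:\|Y_s-y\|\ge1\},\qquad \sigma:=\tau\wedge(t+h),\qquad A:=\{\tau\le t+h\}.
\]
Up to time $\sigma$, the point $(s,Y_s)$ lies in the compact set $Q=[t,T]\times\{x:\|x-y\|\le1\}$, on which every smooth function is bounded.

\paragraph{Exits are rare.}
For small $h$, the drift moves $Y$ by at most $1/2$ before time $\sigma$.
So on $A$ the martingale $W_s=\int_t^sr^{-1/2}\dd B_r$ reaches norm $1/2$ by time $t+h$.
Since $W_{t+h}\sim\mathcal N(0,\log(1+h/t)I)$, Doob's maximal inequality gives
\[
\Prob(A)\le16\,\E\|W_{t+h}\|^4=O(h^2).
\]

\paragraph{Inside the ball.}
Applying (D) to the smooth function $\cL f$ gives $\E\,(\cL f)_{s\wedge\tau}(Y_{s\wedge\tau})=\cL f_t(y)+O(h)$, uniformly in $s\in[t,t+h]$.
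Restricting this expectation to $\{s<\tau\}$ changes it by $O(\Prob(A))$. Applying (D) to $f$ then gives
\begin{equation}\label{eq:stopped}
\E f_\sigma(Y_\sigma)=f_t(y)+\int_t^{t+h}\E\big[\cL f_s(Y_s);\,s<\tau\big]\dd s=f_t(y)+h\,\cL f_t(y)+O(h^2).
\end{equation}

\paragraph{After an exit.}
The event $A$ is determined at time $\sigma$. By (S) and optional stopping,
\[
0\le\E[f_{t+h}(Y_{t+h});A]\le\E[F_{t+h}(Y_{t+h});A]\le\E[F_\sigma(Y_\sigma);A]\le\Prob(A)\max_QF=O(h^2).
\]
Also $0\le\E[f_\sigma(Y_\sigma);A]\le\Prob(A)\max_QF$, and $\sigma=t+h$ off $A$.
Therefore $\E f_{t+h}(Y_{t+h})=\E f_\sigma(Y_\sigma)+O(h^2)$, and \eqref{eq:stopped} completes the proof. \hfill$\square$

\section{Discussion}
\label{sec:discussion}

The inequality $\cL^w\phi\le0$ both expresses the benefit of guidance and supplies the integrability needed to prove it.
The proof of Theorem~\ref{thm:main} never uses that $q$ is a mixture component of $p$.
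It therefore applies to the density ratio of any two noised distributions, and in particular to continuous labels.
It also applies unchanged to a smooth adaptive scale $w(t,y)\ge0$, provided the guided process exists.
We have not revisited the supplementary discretization bound of \citet{lijiao}, or their question about the Inception Score.

\appendix

\section{Existence and total improvement}
\label{app:total}

Li and Jiao take the existence of $Y^w$ for granted, and they interpret the time integral of the rate as the total gain from guidance.
Both points can also be justified without growth estimates.

\begin{proposition}\label{prop:total}
Let $w\ge0$ and $0<t<T<1$. The solution of \eqref{eq:sde} started from $(t,y)$ does not explode on $[t,T]$, and
\[
\phi_t(y)-\E\,\phi_T(Y^w_T)=\E\int_t^T\frac ws\,\phi_s(Y^w_s)\|g_s(Y^w_s)\|^2\,\dd s .
\]
In particular $\E\,\phi_T(Y^0_T)=\phi_t(y)$, so the right side is the gain over the unguided process.
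\end{proposition}

\begin{proof}
Let $r_s:=s^{-d/2}/q_s$ and $V:=r\phi^w$, where $\phi^w$ is the $w$-th power of $\phi$.
Since $\cA(s^{-d/2})=0$, identity \eqref{eq:product} gives $\cL^0r=0$, so $\cL^wr=\frac ws\,g\cdot\nabla r$.
Also $\nabla(\phi^w)=-w\phi^wg$. Hence the last two terms cancel in
\[
\cL^wV=r\,\cL^w(\phi^w)+\phi^w\cL^wr+\frac1s\nabla r\cdot\nabla(\phi^w).
\]
The chain rule and Lemma~\ref{lem:drift} then give
\[
\cL^wV=\Big(-w^2+\frac{w(w-1)}2\Big)\frac{\|g\|^2}{s}\,V=-\frac{w(w+1)}{2s}\|g\|^2V\le0 .
\]
(Up to sign, this coefficient is the Feynman--Kac weight of \citet{skreta}.)

Let $\tau_n$ be the first time that $\|Y^w_s-y\|=n$. By (D), $\E[V_{\tau_n}(Y^w_{\tau_n});\tau_n\le T]\le V_t(y)$.
Since $1\le\phi\le s^{-d/2}\phi^{1+w}=pV/\kappa$, it follows that
\[
\Prob(\tau_n\le T)\le\E[\phi_{\tau_n}(Y^w_{\tau_n});\tau_n\le T]
\le\frac{V_t(y)}{\kappa}\,\E\sup_{t\le s\le T,\ \|x-y\|=n}k_s(x,X_0).
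\]
The right side tends to zero by bounded convergence, which rules out explosion.
Finally, apply (D) to $\phi$ at $T\wedge\tau_n$.
The contribution of $\{\tau_n\le T\}$ to $\E\,\phi_{T\wedge\tau_n}(Y^w_{T\wedge\tau_n})$ tends to zero by the last display.
The other terms converge monotonically to those in the claim.
\end{proof}

\section{Negative guidance scales}
\label{app:negative}

For $w<0$ we construct a supersolution above $\phi$.
Fix $0<t<T<1$, let $s\in[t,T]$, and put $m(x)=1+\|x\|^2$.
Let $u$ be $p$ or $q$, let $\mu$ be the corresponding law of $X_0$, and choose $R$ with $\mu(\|x_0\|\le R)\ge1/2$. Set
\[
\xi:=\frac{x-\sqrt s\,x_0}{\sqrt{1-s}},\qquad
U:=(2\pi(1-s))^{d/2}u_s(x)=\int e^{-\|\xi\|^2/2}\,\mu(\dd x_0).
\]
Under the probability measure $\nu=U^{-1}e^{-\|\xi\|^2/2}\mu$, the mean of $\xi$ is $-\sqrt{1-s}\,\nabla\log u_s(x)$. By Jensen's inequality,
\[
1\le\exp\Big(\frac{1-s}2\|\nabla\log u_s(x)\|^2\Big)\le\int e^{\|\xi\|^2/2}\,\dd\nu=\frac1U\le2\exp\Big(\frac{(\|x\|+R)^2}{2(1-T)}\Big).
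\]
The Jensen step is a Euclidean form of the gradient estimate of \citet{hamilton}.
The last step restricts the integral defining $U$ to $\|x_0\|\le R$, as in \citet{lijiao}.
Using the display for both $p$ and $q$, we obtain $K>0$ such that
\[
\phi_s(x)\le e^{Km(x)},\qquad\|b_s(x)\|\le K\sqrt{m(x)}\qquad\text{on }[t,T]\times\R^d .
\]
The drift has linear growth, so \eqref{eq:sde} does not explode.
Now take $F_s(x)=e^{a_sm(x)}$, where $a_s=2K-\Lambda(s-t)$ and $\Lambda=(12K^2+2Kd)/t$.
For $t\le s\le T':=\min\{T,t+K/\Lambda\}$ we have $K\le a_s\le2K$. Hence $\phi\le F$ and
\[
\frac{\cL^wF}{F}=-\Lambda m+\frac1s\big(2a_s\,b_s\cdot x+a_sd+2a_s^2\|x\|^2\big)\le0 .
\]
Thus Lemma~\ref{lem:local} applies on $[t,T']$, as the proof of Theorem~\ref{thm:main} requires.

\end{document}
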